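\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumerate,natbib}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\frac12}
\newcommand{\thalf}{\tfrac12}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\lb}{\overline\lambda}
\newcommand{\Db}{\overline D}
\newcommand{\Bb}{\overline B}
\newcommand{\Cb}{\overline C}
\newcommand{\vz}{v^{(0)}}
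\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}

\begin{document}

\title{\vspace{-40pt}Higher Order Asymptotics for Portfolio Optimization under a Fast Mean-reverting and Rough Fractional Stochastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Merton's problem for a stock whose return and volatility are functions of a stationary fractional Ornstein--Uhlenbeck process with Hurst index $H<\half$ and small mean-reversion time $\eps$. For power utility, Fouque and Hu expanded the value up to an error $o(\sqrt\eps)$. Keeping their hypothesis that the Sharpe ratio is bounded with two bounded derivatives, we find the next two terms, of orders $\eps^{1-H}$ and $\eps$. At any fixed time before maturity the remainder is $O(\eps^{3/2-H})$ in every $L^p$, $p<\infty$. The result concerns the supremum over all admissible strategies. It holds for every smooth utility whose relative risk aversion is bounded, bounded away from zero, and has bounded derivatives in log-wealth. We also compute the order $\eps$ utility loss of Merton's rule and give a corrected strategy that removes it. If the Sharpe ratio has bounded derivatives of all orders, a sequence of linear problems gives the value, and nearly optimal strategies, to within any prescribed power of $\eps$.
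\end{abstract}

\section{Introduction}

The continuous time investment problem of \cite{Me69,Me71} has an explicit solution when returns and volatility are constant. When they are driven by a random factor the market is incomplete, explicit solutions are rare, and one looks for expansions around the constant coefficient case.

We study this question in the model of \cite{FH}. The factor solves
\begin{equation}\label{eq_SDE}
\ud Y^{\eps,H}_t=-\frac a\eps\,Y^{\eps,H}_t\ud t+\frac1{\eps^H}\ud W^{(H)}_t ,
\end{equation}
where $W^{(H)}$ is a fractional Brownian motion with $H\in(0,\half)$ and $\eps$ is small. This rough fractional stochastic environment (RFSE) was proposed for option pricing by \cite{GS}. It combines fast mean reversion with the roughness of volatility reported by \cite{GJR}.

\medskip
\noindent{\bf Motivation and related literature.} The main theorem of \cite{FH}, their Theorem 3.1, states that under power utility the value is
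\begin{equation}\label{eq_FH}
V^\eps_t=\vz+\sqrt\eps\,\rho\Db\,v^{(1)}+o(\sqrt\eps)\quad\text{in }L^p,\quad 1\le p<2(1-H).
\end{equation}
They also show that Merton's rule $\pi^{(0)}$, evaluated at the current value of the factor, attains this expansion. Three questions remain.

The first is the size of the error. Neither the history of the factor nor an $H$-dependent power of $\eps$ appears in \eqref{eq_FH}, so the effect of memory is hidden in the remainder. The second is how much an investor loses by following $\pi^{(0)}$, and what she should do instead. This is not visible at order $\sqrt\eps$. The third is the role of power utility. The proof of \eqref{eq_FH} uses the martingale distortion transformation of \cite{Za99} and \cite{Te04}, which is not available for general preferences.

For $H>\half$, \cite{FHlong} obtain a first order expansion under power utility. For general utilities they compare $\pi^{(0)}$ only with a restricted family of strategies. For Markovian factors, the first order expansion of \cite{FSZ} was proved for general utilities and two time scales by \cite{FHS}, with error $O(\eps)$ in the fast scale. Their sub- and super-solutions are built from Poisson equations for the generator of the factor, and the order $\eps$ term of the value is bounded but not identified. Sensitivity results without a Markov assumption are given by \cite{CR}, \cite{LMZ} and \cite{MS}, the last two to second order. They require a small perturbation of the Sharpe ratio, whereas here the Sharpe ratio oscillates with amplitude of order one. Table~\ref{table1} lists the closest results.

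\begin{table}[H]
\centering\small
\caption{Proved expansions of the optimal value in the fast scale $\eps$. Each paper has its own regularity assumptions; ours are in Assumption~\ref{assump}.}\label{table1}
\begin{tabular}{|l|c|c|c|c|}\hline
Paper & Factor & Utility & Orders identified & Error\\ \hline\hline
\cite{FSZ} & Markovian & power & $1,\ \sqrt\eps$ & $O(\eps)$\\
\cite{FHS} & Markovian & general & $1,\ \sqrt\eps$ & $O(\eps)$\\
\cite{FHlong} & $H>1/2$ & power & $1,\ \eps^{1-H}$ & $o(\eps^{1-H})$\\
\cite{FH} & $H<1/2$ & power & $1,\ \sqrt\eps$ & $o(\sqrt\eps)$\\ \hline
This paper & $H<1/2$ & general & $1,\ \sqrt\eps,\ \eps^{1-H},\ \eps$ & $O(\eps^{3/2-H})$\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Main results.} We assume, as in \cite{FH}, that the Sharpe ratio $\lambda$ is bounded with two bounded derivatives. The utility is smooth, and its relative risk aversion is bounded, bounded away from zero, and has bounded derivatives in log-wealth. Theorem~\ref{thm_value} shows that for fixed $t<T$ and in every $L^p$, $p<\infty$,
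\[
V^\eps_t=\vz+\sqrt\eps\,\rho\Db\,v^{(1)}+\eps^{1-H}v^{(H)}_t+\eps\,v^{(2)}_t+O(\eps^{3/2-H}),
\]
with explicit coefficients. The term $v^{(H)}_t$ is Gaussian. It is non-degenerate when the stationary mean $\av{\lambda\lambda'}$ is not zero, and then the error in \eqref{eq_FH} has exact order $\eps^{1-H}$.

Theorem~\ref{thm_loss} shows that $\pi^{(0)}$ loses $\eps L+O(\eps^{3/2-H})$ for an explicit $L$, and gives a corrected strategy whose loss is $O(\eps^{3/2-H})$. Before maturity $L>0$, unless the correlation $\rho$ vanishes, $\lambda^2$ is constant, or the utility is logarithmic. For power utility, with $\rho\neq0$ and $\lambda^2$ not constant, we find that the optimal strategy has a non-zero correction of order $\sqrt\eps$ (Proposition~\ref{prop_power}). This corrects Theorem 3.2 of \cite{FH}, which asserts that there is none.

Finally, when $\lambda$ has bounded derivatives of all orders, Theorem~\ref{thm_all} gives for each $n$ an approximation of the value with almost sure error $O(\eps^{(n+1)/2})$, and a strategy with loss $O(\eps^{n+1})$. These approximations are defined by a recursion and depend on $\eps$. We reduce the value to explicit powers of $\eps$ only up to order $\eps$.

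The proofs combine several known ideas. Upper bounds come from the duality of \cite{KLSX}, and the use of a duality gap to certify a strategy appears in \cite{HKW}. We solve approximately a dual form of the backward stochastic PDE for the value; see \cite{MT} and \cite{EM} for such equations. Expanding around the conditional expected integrated variance follows \cite{Al} and \cite{AGR}, and our three constants are fast scale analogues of the covariance functionals of \cite{BG}. Recursive linearization was applied to portfolio problems by \cite{FT}. Two estimates make these ideas work here. A residual of size $\delta$ in the dual equation gives a duality gap of size $\delta^2$. Each Malliavin derivative, once integrated in time, gains a factor $\sqrt\eps$ uniformly in the path of the factor.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec_setup} contains the model, the verification result and the quantities that enter the expansion. Section~\ref{sec_main} proves the results on the value and on strategies, and compares them with the cases $H\ge\half$. Section~\ref{sec_concl} concludes. The estimates on the factor are proved in Appendix~\ref{app}.

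\section{Problem setup and preliminaries}\label{sec_setup}

Let $W^Y$ be a two-sided Brownian motion and $W'$ an independent Brownian motion. For $|\rho|<1$ put
\[
\rho'=\sqrt{1-\rho^2},\qquad W=\rho W^Y+\rho'W',\qquad W^\perp=\rho'W^Y-\rho W' .
\]
Then $W$ and $W^\perp$ are independent, and $W^Y=\rho W+\rho'W^\perp$ on $[0,\infty)$. Let $\cG_t$ be generated by the increments of $W^Y$ on $(-\infty,t]$, and $\cF_t$ by $\cG_t$ and $(W'_s)_{s\le t}$, both augmented. We write $\EE_t=\EE[\,\cdot\,|\cF_t]$. On functionals of $W^Y$ this equals $\EE[\,\cdot\,|\cG_t]$.

Fix $a>0$ and $H\in(0,\half)$. With $\cK_0(t)=t^{H-1/2}/\Gamma(H+\half)$, and with all kernels equal to zero for $t\le0$, let $W^{(H)}_t=\int(\cK_0(t-s)-\cK_0(-s))\ud W^Y_s$. The stationary solution of \eqref{eq_SDE}, which we abbreviate to $Y_t$, is
\begin{equation}\label{eq_Y}
Y_t=\int_{-\infty}^t\cK^\eps(t-s)\ud W^Y_s,\qquad \cK^\eps(t)=\frac{\cK(t/\eps)}{\sqrt\eps},\qquad \cK(t)=\cK_0(t)-a\int_0^t\cK_0(t-s)e^{-as}\ud s .
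\end{equation}
Its spectral density for $\eps=1$ is proportional to $|y|^{1-2H}/(a^2+y^2)$; see \cite{CKM} and \cite{GS}.

The stock follows $\ud S_s=S_s[\mu(Y_s)\ud s+\sigma(Y_s)\ud W_s]$ with $\sigma>0$, and the interest rate is zero. Put $\lambda=\mu/\sigma$, $\lambda_s=\lambda(Y_s)$ and $\sigma_s=\sigma(Y_s)$. An investor who holds the amount $\pi_s$ in the stock has wealth
\[
\ud X^\pi_s=\sigma_s\pi_s(\lambda_s\ud s+\ud W_s),\qquad X^\pi_t=x>0 .
\]
An $(\cF_s)$-progressive $\pi$ is admissible if $\int_t^T\sigma_s^2\pi_s^2\ud s<\infty$ and $X^\pi\ge0$. We set
\[
V^{\pi,\eps}_t(x)=\EE_t\,U(X_T^\pi),\qquad V^\eps_t(x)=\operatorname*{ess\,sup}_{\pi\text{ admissible}}V^{\pi,\eps}_t(x),\qquad \tau=T-t .
\]
Every strategy we construct has $\sigma\pi/X^\pi$ bounded. Our results are therefore unchanged if the integrability conditions of \cite{FH} are added to the definition of admissibility.

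\begin{assump}\label{assump}\quad
\begin{enumerate}[(i)]
\item $\lambda\in C^2(\RR)$, and $\lambda,\lambda',\lambda''$ are bounded.
\item $U\in C^\infty(0,\infty)$ and $U'>0$. The relative risk aversion $\gamma(x)=-xU''(x)/U'(x)$ satisfies $\inf\gamma>0$, and $(x\partial_x)^j\gamma$ is bounded for each $j\ge0$.
\end{enumerate}
\end{assump}

This assumption is in force throughout. Part (ii) covers power and logarithmic utilities and their finite positive mixtures.

Constants $c,C,C_p,\dots$ are deterministic and do not depend on $\eps\in(0,1]$, $t$ or $x$. We write $O(A)$ for a quantity bounded by $C|A|$, and $A\asymp A'$ when $cA\le A'\le CA$. We write $O_*(\delta)$ for a quantity bounded almost surely by a random variable $\mathcal E$ that does not depend on $x$ and satisfies $\|\mathcal E\|_p\le C_p\delta$ for all $p<\infty$. The proofs are conditional on $\cF_t$, so they also apply to a positive $\cF_t$-measurable initial wealth.

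\subsection{Duality and verification}\label{sec_dual}

We work with the logarithm $z$ of marginal utility. Let $I=(U')^{-1}$, $\partial=\partial_z$, $\cA=\partial^2-\partial$, and
\[
g(z)=\sup_{x>0}\{U(x)-xe^z\},\qquad w=\cA g .
\]
At $x=I(e^z)$ we have $g'=-xe^z$, $w=xe^z/\gamma(x)$ and $\partial\log x=-1/\gamma(x)$. Hence
\begin{equation}\label{eq_w}
w\asymp-g',\qquad|\partial^jw|\le C_jw,\qquad w(z+y)\le e^{C|y|}w(z),\qquad w(\log U'(x))\asymp xU'(x).
\end{equation}
For a function or random field $F$, we write $F\preceq\delta$ if $|\partial^jF|\le C_j\delta w$ for every $j\ge0$, uniformly in all variables.

Let $P_\theta F(z)=\EE F(z-\theta/2+\sqrt\theta N)$, where only the standard normal variable $N$ is integrated out. Then $P_\theta$ commutes with $\partial$, and $\partial_\theta P_\theta=\half\cA P_\theta$. We always have $0\le\theta\le\theta_*:=T\sup\lambda^2$, so that $P_\theta w\asymp w$.

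If $(z_s)_{s\in[t,T]}$ is an It\^o process with coefficients bounded by $C$, then \eqref{eq_w} and exponential martingale bounds give
\begin{equation}\label{eq_mom}
\EE_t\,w(z_s)^p\le C_pw(z_t)^p,\qquad \EE_t|f(z_s)-f(z_{s'})|^2\le Cw(z_t)^2|s-s'|
\end{equation}
for deterministic $f\preceq1$. By the conditional Cauchy--Schwarz inequality, for a process $A$ that does not depend on $x$,
\begin{equation}\label{eq_CS}
\sup_s\|A_s\|_p\le C_p\delta\ \text{ for all }p\quad\Longrightarrow\quad\EE_t\int_t^T|A_s|w(z_s)\ud s=w(z_t)\,O_*(\delta).
\end{equation}

The nonlinear term of the dual equation is
\[
\cN(u,\psi)=-\rho\lambda_s\,\partial\psi-\frac{\rho'^2(\partial\psi)^2}{2\cA u}.
\]
The next result turns an approximate solution of this equation into two-sided bounds on the value. It needs no regularity of the true value function.

\begin{prop}[Verification]\label{prop_ver}
Let $\delta\in[0,1]$. Let $u,\psi,r$ be $(\cG_s)$-progressive fields on $[0,T]\times\RR$, smooth in $z$, such that
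\begin{gather}
\ud u_s=\big[r_s-\thalf\lambda_s^2\cA u_s-\cN(u_s,\psi_s)\big]\ud s+\psi_s\ud W^Y_s,\qquad u_T=g,\label{eq_dual}\\
\partial u\preceq1,\qquad-\partial u\ge cw,\qquad\cA u\ge cw,\qquad\psi\preceq\sqrt\eps,\qquad r\preceq\delta.\label{eq_bounds}
\end{gather}
Then $z\mapsto u_t(z)+xe^z$ has a unique minimizer $z_t$, and $w(z_t)\asymp xU'(x)$. Starting from $z_t$, define
\begin{align}
\ud z_s&=-\thalf(\lambda_s^2+\nu_s^2)\ud s-\lambda_s\ud W_s-\nu_s\ud W_s^\perp,\qquad\nu_s=\frac{\rho'\partial\psi_s}{\cA u_s}(z_s),\label{eq_z}\\
\widehat\pi_s&=\frac{\alpha_sX^{\widehat\pi}_s}{\sigma_s},\qquad\alpha_s=\frac{\lambda_s\cA u_s-\rho\,\partial\psi_s}{-\partial u_s}(z_s),\label{eq_pihat}
\end{align}
and put $\overline V=u_t(z_t)+xe^{z_t}+\EE_t\int_t^Tr_s(z_s)\ud s$. Then
\begin{equation}\label{eq_gap}
\overline V-C\delta^2xU'(x)\le V^{\widehat\pi,\eps}_t(x)\le V^\eps_t(x)\le\overline V .
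\end{equation}
\end{prop}

\begin{proof}
The function $-e^{-z}\partial u_t$ has derivative $-e^{-z}\cA u_t<0$ and is comparable to $I(e^z)$. So it takes the value $x$ at exactly one point $z_t$, which is the minimizer, and $|z_t-\log U'(x)|\le C$. By \eqref{eq_w}, $w(z_t)\asymp xU'(x)$. By \eqref{eq_bounds}, the coefficients of \eqref{eq_z} are bounded and Lipschitz in $z$, and $\alpha$ is bounded.

With $\nu=\rho'\partial\psi/\cA u$, direct differentiation gives
\[
\partial^j\cN=\thalf\nu^2\cA\partial^ju-(\rho\lambda_s+\rho'\nu)\partial^{j+1}\psi,\qquad j=0,1 .
\]
All $z$-derivatives of the coefficients in \eqref{eq_dual} are locally bounded. We may therefore differentiate \eqref{eq_dual} in $z$ and use the It\^o--Wentzell formula \citep[Section 3.3]{Ku}. Since $\mathrm d\langle z,W^Y\rangle_s=-(\rho\lambda_s+\rho'\nu_s)\ud s$, we obtain
\begin{equation}\label{eq_IW}
\mathrm d\big[\partial^ju_s(z_s)\big]=\partial^jr_s\ud s-\partial^{j+1}u_s\,(\lambda_s\ud W_s+\nu_s\ud W_s^\perp)+\partial^j\psi_s\ud W_s^Y,\qquad j=0,1 .
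\end{equation}
The stochastic integrals are martingales by \eqref{eq_mom}. The case $j=0$ gives $\overline V=\EE_tg(z_T)+xe^{z_t}$.

For admissible $\pi$, the process $e^{z_s}X_s^\pi$ is a non-negative local martingale, hence a supermartingale. Also $U(X_T^\pi)\le g(z_T)+e^{z_T}X_T^\pi$. This proves $V^\eps_t(x)\le\overline V$.

For the lower bound let $X=X^{\widehat\pi}$ and $\Xi_s=-\partial u_s(z_s)$. Use \eqref{eq_IW} with $j=1$, together with $\partial^2u=\cA u-\Xi$ and $W^Y=\rho W+\rho'W^\perp$. This gives the first of the equations
\[
\frac{\mathrm d\Xi_s}{\Xi_s}=-\frac{\partial r_s(z_s)}{\Xi_s}\ud s+(\alpha_s-\lambda_s)\ud W_s-\nu_s\ud W^\perp_s,\qquad
\frac{\mathrm d(e^{z_s}X_s)}{e^{z_s}X_s}=(\alpha_s-\lambda_s)\ud W_s-\nu_s\ud W^\perp_s ,
\]
and the second is the product rule. Both processes start at $xe^{z_t}$, the second is a martingale, and $|\partial r_s(z_s)|\le C\delta\,\Xi_s$. Since $\Xi_T=e^{z_T}I(e^{z_T})$, it follows that $X_T=I(e^{z_T})e^{y}$ with $|y|\le C\delta$.

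The function $y\mapsto g(z)+e^{z+y}I(e^z)-U(I(e^z)e^y)$ and its derivative vanish at $0$. Its second derivative is $O(w(z))$ for bounded $y$. Hence
\[
\overline V-\EE_tU(X_T)=\EE_t\big[g(z_T)+e^{z_T}X_T-U(X_T)\big]\le C\delta^2\,\EE_tw(z_T)\le C\delta^2xU'(x).\qedhere
\]
\end{proof}

\subsection{The averaged Merton problem}\label{sec_merton}

Let $\av f=\EE f(Y_0)$, which does not depend on $\eps$, and $\lb^2=\av{\lambda^2}$. The Merton value for the constant Sharpe ratio $\lb$ is
\[
\vz(t,x)=\min_z\{P_{\lb^2\tau}g(z)+xe^z\};
\]
this is the case $\psi=r=0$ of Proposition~\ref{prop_ver} for a constant $\lambda$. The minimizer is $z^0(t,x)=\log\vz_x(t,x)$. We identify functions of $(t,x)$ with functions of $(t,z)$ through $z=z^0(t,x)$.

As in \cite{FSZ}, let $R=-\vz_x/\vz_{xx}$ and $D_1=R\,\partial_x$. We set
\[
d_k=D_1^k\vz,\qquad m_1=\frac{d_2}{d_1},\qquad m_2=D_1\Big(\frac{d_3}{d_1}\Big).
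\]
Differentiating the relation $x=-e^{-z}\partial P_{\lb^2\tau}g$ gives
\begin{equation}\label{eq_dk}
D_1=-\partial,\qquad d_k=(-\partial)^{k-1}P_{\lb^2\tau}w,\qquad R=e^{-z}d_1\asymp x,\qquad R_x=1+m_1 .
\end{equation}
In particular $d_1\asymp xU'(x)$, and $m_1,m_2$ are bounded together with all their $z$-derivatives. Define
\[
\cJ[f](t,z)=\int_t^TP_{\lb^2(s-t)}[f(s,\cdot)](z)\ud s .
\]
Inside $\cJ$, the symbol $\tau$ denotes the function $s\mapsto T-s$. By the semigroup property,
\begin{equation}\label{eq_J}
\cJ[d_k]=\tau d_k,\qquad\cJ[\tau d_k]=\thalf\tau^2d_k .
\end{equation}

For the power utility $U(x)=x^{1-\gamma}/(1-\gamma)$, put $\kappa=(1-\gamma)/\gamma$. Then $\vz=U(x)e^{\kappa\lb^2\tau/2}$, $R=x/\gamma$, $d_k=\kappa^k\vz$, $m_1=\kappa$ and $m_2=0$.

\subsection{Functionals of the fast mean-reverting RFSE}

Let $G=\half(\lambda^2-\lb^2)$, so that $G'=\lambda\lambda'$. We use four $\eps$-dependent processes, of which the first two appear in \cite{FH}:
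\begin{gather*}
\phi_t=\EE_t\int_t^TG(Y_s)\ud s,\qquad\vartheta_t=\int_t^T\cK^\eps(s-t)\,\EE_tG'(Y_s)\ud s,\qquad\eta_t=\EE_t\int_t^T\lambda_s\vartheta_s\ud s,\\
\zeta_t=\int_t^T\!\!\int_s^T\cK^\eps(v-s)\,\EE_t\big[\cK^\eps(s-t)\lambda'(Y_s)G'(Y_v)+\cK^\eps(v-t)\lambda(Y_s)G''(Y_v)\big]\ud v\ud s .
\end{gather*}
Let $\sY$ be the factor for $\eps=1$. Let $\vartheta_*$ and $\zeta_*$ be $\vartheta_0$ and $\zeta_0$ for $\eps=1$ and $T=\infty$. They are bounded because $\cK\in L^1$ (Lemma~\ref{lem_kernel}). The constants of the expansion are
\begin{equation}\label{eq_const}
\Db=\EE[\lambda(\sY_0)\vartheta_*],\qquad\Bb=\EE[\vartheta_*^2],\qquad\Cb=\EE[\lambda(\sY_0)\zeta_*].
\end{equation}
The first is the constant in \eqref{eq_FH}. The history of the factor enters through
\begin{align}
\Phi_t&=\EE_t\big[W^{(H)}_T-W^{(H)}_t\big]=\int_{-\infty}^t\big(\cK_0(T-s)-\cK_0(t-s)\big)\ud W^Y_s,\label{eq_Phi}\\
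\chi_t&=\frac{\av{\lambda\lambda'}}aY_t+\frac1\eps\int_t^\infty\EE_t\big[G(Y_s)-\av{\lambda\lambda'}Y_s\big]\ud s .\label{eq_chi}
\end{align}
The variable $\Phi_t$ does not depend on $\eps$. It is centered Gaussian, and its variance is a positive multiple of $\tau^{2H}$. The integral in \eqref{eq_chi} converges in every $L^p$, $p<\infty$ (Lemma~\ref{lem_exp}), and by scaling the law of $\chi_t$ depends on neither $t$ nor $\eps$.

The appendix shows that
\begin{gather}
\ud\phi_s=-G(Y_s)\ud s+\vartheta_s\ud W^Y_s,\qquad\ud\eta_s=-\lambda_s\vartheta_s\ud s+\zeta_s\ud W^Y_s,\qquad|\vartheta|+|\eta|\le C\sqrt\eps,\quad|\zeta|\le C\eps,\label{eq_dyn}\\
\sup_s\|\omega_s\|_p\le C_p\eps^{1-H},\qquad\text{where}\quad\omega_s=|\phi_s|+|\eta_s-\sqrt\eps\,\Db(T-s)|+\eps .\label{eq_omega}
\end{gather}

\section{Merton problem under fast-varying RFSE}\label{sec_main}

We first expand the value, then study the optimal strategy and the loss of Merton's rule, and finally construct approximations of arbitrary order.

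\subsection{Second order approximation to the value process}

\begin{theo}\label{thm_value}
Under Assumption~\ref{assump} there is $\eps_0>0$ such that, for all $\eps\le\eps_0$, $t\in[0,T)$ and $x>0$,
\begin{equation}\label{eq_main}
V^\eps_t(x)=\vz+\sqrt\eps\,\rho\Db\,v^{(1)}+\eps^{1-H}v^{(H)}_t+\eps\,v^{(2)}_t+xU'(x)\,O_*\big(\eps^{3/2-H}\tau^{H-1/2}\big),
\end{equation}
where all functions are evaluated at $(t,x)$, and
\begin{align*}
v^{(1)}&=\tau d_2,\qquad\qquad v^{(H)}_t=\frac{\av{\lambda\lambda'}}a\Big(\Phi_t\,d_1+\frac{\rho\av\lambda\,\tau^{H+1/2}}{\Gamma(H+\frac32)}\,d_2\Big),\\
v^{(2)}_t&=\chi_td_1+\frac\Bb2\Big(\tau(d_2+d_3)-\rho'^2\cJ\Big[\frac{d_2^2}{d_1}\Big]\Big)+\rho^2\Cb\,\tau d_3+\frac{\rho^2\Db^2\tau^2}2\Big(d_4+d_5-\frac{d_3^2}{d_1}\Big).
\end{align*}
\end{theo}

\begin{proof}
\emph{Step 1: an approximate dual solution.} Let $b=P_\theta w$ and
\[
\fu(\theta,\eta,z)=P_\theta g(z)-\rho\eta\,\partial b(\theta,z),\qquad 0\le\theta\le\theta_*,\quad|\eta|\le c .
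\]
This function is smooth up to $\theta=0$, and $\partial_\theta\fu=\half\cA\fu$. For small $c$ it satisfies the first three bounds in \eqref{eq_bounds}. Put
\[
\Theta_s=\EE_s\int_s^T\lambda_v^2\ud v=\lb^2(T-s)+2\phi_s,\qquad u_s(z)=\fu(\Theta_s,\eta_s,z),
\]
which is defined for small $\eps$ by \eqref{eq_dyn}. We have $u_T=g$ and $\ud\Theta_s=-\lambda_s^2\ud s+2\vartheta_s\ud W_s^Y$. By It\^o's formula, with $b=b(\Theta_s,z)$ and time indices omitted,
\[
\ud u=\big[-\thalf\lambda^2\cA u+\rho\lambda\vartheta\,\partial b+\thalf\vartheta^2\cA^2u-\rho\vartheta\zeta\,\partial\cA b\big]\ud s+\psi\ud W^Y,\qquad\psi=\vartheta\cA u-\rho\zeta\,\partial b .
\]
Since $\cA u=b-\rho\eta\,\partial\cA b$, the term $\rho\lambda\vartheta\,\partial b$ cancels against the leading part of $\cN$. Thus \eqref{eq_dual} holds with
\begin{equation}\label{eq_r}
r=\rho^2\lambda\vartheta\eta\,\partial^2\cA b+\rho^2\lambda\zeta\,\partial^2b+\thalf\vartheta^2\cA^2u-\frac{\rho'^2(\partial\psi)^2}{2\cA u}-\rho\vartheta\zeta\,\partial\cA b .
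\end{equation}
By \eqref{eq_dyn}, $\psi\preceq\sqrt\eps$ and $r\preceq\eps$.

Let $\cV(\theta,\eta,x)=\min_z\{\fu(\theta,\eta,z)+xe^z\}$, with minimizer $\hat z(\theta,\eta,x)$. Proposition~\ref{prop_ver} with $\delta=\eps$ gives
\begin{equation}\label{eq_V1}
V^\eps_t(x)=\cV(\Theta_t,\eta_t,x)+\EE_t\int_t^Tr_s(z_s)\ud s+xU'(x)\,O(\eps^2),\qquad z_t=\hat z(\Theta_t,\eta_t,x).
\end{equation}

\emph{Step 2: expansion of $\cV$.} At the minimizer, the second $z$-derivative of $\fu+xe^z$ equals $\cA\fu$. The implicit function theorem therefore gives, with right-hand sides evaluated at $\hat z$,
\begin{equation}\label{eq_env}
\cV_\theta=\thalf\cA\fu,\qquad\cV_\eta=-\rho\,\partial b,\qquad\hat z_\theta=-\frac{\partial\cA\fu}{2\cA\fu},\qquad\hat z_\eta=\frac{\rho\,\partial^2b}{\cA\fu}.
\end{equation}
Hence all derivatives of $\hat z$ in $(\theta,\eta)$ are bounded, those of $\cV$ are $O(xU'(x))$, and $\cV_{\eta\eta}=-\rho^2(\partial^2b)^2/\cA\fu$. At $(\theta,\eta)=(\lb^2\tau,0)$ we have $\cV=\vz$ and $\hat z=z^0$. Taylor's formula at this point and \eqref{eq_dk} yield
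\begin{align}
\hat z(\Theta_t,\eta_t,x)&=z^0(t,x)+O(|\phi_t|+\sqrt\eps),\label{eq_zz}\\
\cV(\Theta_t,\eta_t,x)&=\vz+\phi_td_1+\rho\eta_td_2-\frac{\rho^2\eta_t^2d_3^2}{2d_1}+xU'(x)\,O\big(\phi_t^2+\sqrt\eps\,|\phi_t|+\eps^{3/2}\big).\label{eq_V2}
\end{align}
By \eqref{eq_omega} and $H<\half$, the last error is $xU'(x)O_*(\eps^{3/2-H})$, and $\eta_t^2=\eps\Db^2\tau^2+O_*(\eps^{3/2-H})$.

\emph{Step 3: averaging the residual.} In \eqref{eq_r}, replace $\Theta_s$ by $\lb^2(T-s)$ and $\eta_s$ by $\sqrt\eps\,\Db(T-s)$, and drop the terms of size $\eps^{3/2}$. By \eqref{eq_dk}, as functions of $(s,z)$,
\[
r_s=\rho^2\sqrt\eps\,\Db\,\lambda_s\vartheta_s(T-s)(d_4+d_5)+\rho^2\lambda_s\zeta_sd_3+\thalf\vartheta_s^2\Big(d_2+d_3-\rho'^2\frac{d_2^2}{d_1}\Big)+w\,O(\sqrt\eps\,\omega_s).
\]
By Lemma~\ref{lem_mem}, the processes $\lambda\vartheta/\sqrt\eps$, $\lambda\zeta/\eps$ and $\vartheta^2/\eps$ have short memory, with limit means $\Db$, $\Cb$ and $\Bb$. Apply Lemma~\ref{lem_avg} to the three main terms and \eqref{eq_CS} to the error. Using \eqref{eq_J} we get, for \emph{every} process $z$ of the form \eqref{eq_class},
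\begin{equation}\label{eq_V3}
\EE_t\int_t^Tr_s(z_s)\ud s=\eps\,\overline r(t,z_t)+w(z_t)\,O_*(\eps^{3/2-H}),
\end{equation}
where
\[
\overline r=\thalf\rho^2\Db^2\tau^2(d_4+d_5)+\rho^2\Cb\,\tau d_3+\thalf\Bb\big(\tau(d_2+d_3)-\rho'^2\cJ[d_2^2/d_1]\big).
\]
The process \eqref{eq_z} has this form, because $|\nu|\le C\sqrt\eps$. Since $\overline r\preceq1$, \eqref{eq_zz} allows us to replace $z_t$ by $z^0(t,x)$ in \eqref{eq_V3}.

Insert \eqref{eq_V2} and \eqref{eq_V3} into \eqref{eq_V1}, and expand $\phi_t$ and $\eta_t$ by Lemma~\ref{lem_exp}. This gives \eqref{eq_main}.
\end{proof}

For power utility, \eqref{eq_main} reads
\begin{align*}
\frac{V^\eps_t}{\vz}={}&1+\sqrt\eps\,\rho\kappa^2\Db\tau+\eps^{1-H}\frac{\kappa\av{\lambda\lambda'}}a\Big(\Phi_t+\frac{\rho\kappa\av\lambda\tau^{H+1/2}}{\Gamma(H+\frac32)}\Big)\\
&+\eps\Big(\kappa\chi_t+\thalf\kappa^2(1+\kappa\rho^2)\Bb\tau+\rho^2\kappa^3\Cb\tau+\thalf\rho^2\kappa^4\Db^2\tau^2\Big)+O_*\big(\eps^{3/2-H}\tau^{H-1/2}\big).
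\end{align*}
The first two terms are those of \eqref{eq_FH}. The theorem also identifies the error of the first order approximation.

\begin{cor}
Under Assumption~\ref{assump}, for fixed $t<T$, $x>0$ and $p<\infty$,
\[
\eps^{H-1}\big(V^\eps_t-\vz-\sqrt\eps\,\rho\Db\,v^{(1)}\big)\longrightarrow v^{(H)}_t\quad\text{in }L^p\text{ as }\eps\to0 .
\]
If $\av{\lambda\lambda'}\neq0$, the limit is a non-degenerate Gaussian variable. If $\av{\lambda\lambda'}=0$, the expression in parentheses is $O(\eps)$ in $L^p$.
\end{cor}

The first case occurs whenever $\lambda^2$ is monotone and not constant, as in the numerical example of \cite{FH}.

\subsection{The optimal strategy under power utility}

In this subsection only, $U$ is a power utility, $\gamma\ne1$, and the standing assumptions of \cite{FH} hold. We use the martingale distortion transformation \citep[Proposition 2.1]{FH}, which states the following. With $q=1/(1+\kappa\rho^2)$, there are a positive continuous process $M$ and a process $\xi$ such that
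\begin{equation}\label{eq_MDT}
V^\eps_t(x)=U(x)M_t^qe^{-\frac\kappa2\int_0^t\lambda_s^2\ud s},\qquad\frac{\mathrm dM_t}{M_t}=\xi_t(\mathrm dW^Y_t-\rho\kappa\lambda_t\ud t),\qquad\pi^*_t=\frac{\lambda_t+\rho q\xi_t}{\gamma\sigma_t}X_t ,
\end{equation}
where $\pi^*$ is the optimal strategy and $X$ its wealth, started from a fixed $X_0>0$.

\begin{prop}\label{prop_power}
In this setting, for small $\eps$,
\[
\EE\int_0^T\Big|\frac{\sigma_t\pi_t^*}{X_t}-\frac{\lambda_t+\rho\kappa\vartheta_t}\gamma\Big|^2\ud t\le C\eps^2 .
\]
If $\rho\ne0$ and $\lambda^2$ is not constant, then
\[
\liminf_{\eps\to0}\ \eps^{-1/2}\,\EE\int_0^T\Big|\pi^*_t-\frac{\lambda_tX_t}{\gamma\sigma_t}\Big|\ud t>0 .
\]
\end{prop}

\begin{proof}
Let $\ell_t=\log(V^\eps_t(x)/U(x))-\frac\kappa2\Theta_t-\rho\kappa^2\eta_t$. By \eqref{eq_env},
\[
\cV(\theta,\eta,x)=U(x)e^{\kappa\theta/2}\big(1+\rho\kappa^2\eta+O(\eta^2)\big).
\]
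So \eqref{eq_V1} and $r\preceq\eps$ give $|\ell_t|\le C\eps$, simultaneously for all $t$ by continuity. Put $\Delta=q\xi-\kappa\vartheta-\rho\kappa^2\zeta$. By \eqref{eq_MDT} and \eqref{eq_dyn},
\[
\ud\ell=-\big[\rho\kappa\lambda(\Delta+\rho\kappa^2\zeta)+\thalf q\xi^2\big]\ud t+\Delta\ud W^Y ,
\]
and the drift is $O(\eps+|\Delta|+\Delta^2)$. It\^o's formula for $\ell^2$, up to a localizing stopping time, gives
\[
\EE\int\Delta^2\ud t\le C\eps^2+C\eps\,\EE\int(|\Delta|+\Delta^2)\ud t .
\]
For small $\eps$ this implies $\EE\int_0^T\Delta^2\ud t\le C\eps^2$. The first claim follows since $|\zeta|\le C\eps$.

By Lemma~\ref{lem_mem}, $\vartheta^2/\eps$ is bounded and $\EE\int_0^T\vartheta_t^2\ud t/\eps\to\Bb T>0$. Hence $|\xi|\ge c\sqrt\eps$ on a set of $\mathrm dt\otimes\mathrm d\PP$-measure at least $c$. The first claim bounds $\EE|\log X_t|$ uniformly, and the law of $\sigma_t$ is fixed. So $X_t/\sigma_t\ge c'$ outside a set of measure $c/2$. The second claim now follows from \eqref{eq_MDT}.
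\end{proof}

The second statement contradicts Theorem 3.2 of \cite{FH}, where this distance is claimed to be $o(\sqrt\eps)$. Their expansion \eqref{eq_FH} and their first order optimality of $\pi^{(0)}$ are not affected, because an error of order $\sqrt\eps$ in the strategy costs only order $\eps$ in utility. We now compute this cost.

\subsection{Utility loss of $\pi^{(0)}$ and a corrected strategy}

We return to general utilities. For $\beta\in\{0,1\}$ consider the feedback strategies
\[
\pi^{(\beta)}_s=\frac{R(s,X_s)}{\sigma_s}\big(\lambda_s+\beta\rho\Upsilon_s\big),\qquad\Upsilon_s=\vartheta_s\,m_1(s,X_s)+\sqrt\eps\,\Db(T-s)\lambda_s\,m_2(s,X_s).
\]
Thus $\pi^{(0)}$ is Merton's rule. The first part of $\Upsilon$ hedges the factor. The second corrects the risk tolerance, and vanishes for power utility. By \eqref{eq_dk}, the wealth equation has coefficients that are Lipschitz and $O(x)$. Both strategies are therefore admissible, with positive wealth.

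\begin{theo}\label{thm_loss}
Under Assumption~\ref{assump}, for all $\eps\le\eps_0$, $t\in[0,T]$ and $x>0$,
\begin{align*}
V^\eps_t(x)-V^{\pi^{(0)},\eps}_t(x)&=\eps L(t,x)+xU'(x)\,O_*(\eps^{3/2-H}),\\
V^\eps_t(x)-V^{\pi^{(1)},\eps}_t(x)&=xU'(x)\,O_*(\eps^{3/2-H}),
\end{align*}
where
\[
L=\frac{\rho^2}2\,\cJ\Big[d_1\big(\Bb m_1^2+2\Db^2\tau m_1m_2+\lb^2\Db^2\tau^2m_2^2\big)\Big].
\]
If $\rho\ne0$, $\lambda^2$ is not constant and $\gamma(\cdot)\not\equiv1$, then $L(t,x)>0$ for $t<T$. For power utility, $L=\half\rho^2\kappa^3\Bb\,\tau\vz$.
\end{theo}

\begin{proof}
Let $\pi=\pi^{(\beta)}$, $X=X^\pi$, $z_s=z^0(s,X_s)$ and $e_s=\beta\rho\Upsilon_s=O(\sqrt\eps)$. From \eqref{eq_dk} and $\partial_t\vz=-\half\lb^2d_1$ we get
\[
R\,\partial_xz^0=-1,\qquad R^2\partial_x^2z^0=1+m_1,\qquad\partial_tz^0=-\thalf\lb^2m_1 .
\]
It\^o's formula gives
\begin{align*}
\ud z_s&=\big[-\thalf\lb^2m_1-\lambda_s(\lambda_s+e_s)+\thalf(1+m_1)(\lambda_s+e_s)^2\big]\ud s-(\lambda_s+e_s)\ud W_s\\
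&=\big[-\thalf\lambda_s^2+G(Y_s)m_1+O(\sqrt\eps)\big]\ud s-(\lambda_s+e_s)\ud W_s .
\end{align*}
So $z$ is of the form \eqref{eq_class}.

We next apply It\^o's formula to $\cV(\Theta_s,\eta_s,X_s)$, with $u,\psi,r$ as in the proof of Theorem~\ref{thm_value}. Write $F=\fu+xe^z$ and $\hat z_s=\hat z(\Theta_s,\eta_s,X_s)$. For $i,j\in\{\theta,\eta,x\}$ we have $\cV_i=F_i$ and $\cV_{ij}=F_{ij}-F_{iz}F_{jz}/\cA\fu$ at the minimizer. For frozen $z$, the martingale part of $F_z$ is $\partial\psi\ud W^Y+e^z\sigma\pi\ud W$. Therefore, with $y=e^{\hat z_s}\sigma_s\pi_s$ and all fields evaluated at $\hat z_s$, the drift of $\cV$ is
\[
r-\thalf\lambda^2\cA u-\cN+\lambda y-\frac{y^2+2\rho y\,\partial\psi+(\partial\psi)^2}{2\cA u}=r-\mathcal Q,\qquad\mathcal Q=\frac{(y-\lambda\cA u+\rho\,\partial\psi)^2}{2\cA u}.
\]
The stochastic integrands are $O(w(z_s))$ by \eqref{eq_zz}, and $\cV(0,0,\cdot)=U$. Hence
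\begin{equation}\label{eq_Vpi}
V^{\pi,\eps}_t(x)=\cV(\Theta_t,\eta_t,x)+\EE_t\int_t^T\big(r_s(\hat z_s)-\mathcal Q_s\big)\ud s .
\end{equation}
By \eqref{eq_zz}, $r_s(\hat z_s)=r_s(z_s)+w(z_s)O(\sqrt\eps\,\omega_s)$. Thus \eqref{eq_V3} gives the same value for the integrals of $r$ in \eqref{eq_V1} and \eqref{eq_Vpi}, up to the stated error. Subtracting,
\begin{equation}\label{eq_loss}
V^\eps_t(x)-V^{\pi,\eps}_t(x)=\EE_t\int_t^T\mathcal Q_s\ud s+xU'(x)\,O_*(\eps^{3/2-H}).
\end{equation}

It remains to expand $\mathcal Q$. The function $\widehat R(\theta,\eta,x)=e^{-\hat z}\cA\fu(\theta,\eta,\hat z)$ equals $R(s,x)$ at $(\theta,\eta)=(\lb^2(T-s),0)$. Its logarithm has bounded derivatives in $(\theta,\eta)$. At that point, by \eqref{eq_env},
\[
\partial_\eta\log\widehat R=\rho\frac{\partial^2b}b\Big(\frac{\partial b}b-1\Big)-\rho\frac{\partial\cA b}b=-\rho\,\partial\Big(\frac{\partial^2b}b\Big)=\rho m_2 .
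\]
Also $-e^{-\hat z_s}\partial\psi_s(\hat z_s)=R\,(\vartheta_sm_1+O(\omega_s))$. Consequently
\[
e^{-\hat z_s}(\lambda\cA u-\rho\,\partial\psi)=R\big(\lambda_s+\rho\Upsilon_s+O(\omega_s)\big),\qquad\frac{e^{2\hat z_s}R^2}{\cA u}=d_1\big(1+O(\omega_s+\sqrt\eps)\big),
\]
and so
\[
\mathcal Q_s=\thalf(1-\beta)\rho^2d_1\Upsilon_s^2+w(z_s)\,O(\sqrt\eps\,\omega_s+\omega_s^2).
\]
Expand $\Upsilon_s^2$ and apply Lemma~\ref{lem_avg} to $\vartheta^2/\eps$, $\lambda\vartheta/\sqrt\eps$ and $\lambda^2$. Together with \eqref{eq_CS} and \eqref{eq_loss}, this proves both expansions.

The integrand in $L$ equals $d_1\EE[(\vartheta_*m_1+\Db\tau\lambda(\sY_0)m_2)^2]$, so it is non-negative. It is continuous and equals $\Bb d_1m_1^2$ at time $T$. If $m_1(T,\cdot)\equiv0$, then $(x/\gamma(x))'\equiv1$ by \eqref{eq_dk}, which forces $\gamma\equiv1$. If $\lambda^2$ is not constant, then $\Bb>0$ by Lemma~\ref{lem_mem}, and the Gaussian kernel in $\cJ$ is strictly positive because $\lb>0$. This proves $L>0$. The formula for power utility follows from \eqref{eq_J}.
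\end{proof}

The strategy \eqref{eq_pihat}, built from the field $u$ in the proof of Theorem~\ref{thm_value}, satisfies a stronger bound. By \eqref{eq_gap} its loss is at most $C\eps^2xU'(x)$. It requires the investor to track the auxiliary process \eqref{eq_z}.

\subsection{Approximations of arbitrary order}

Let $\cD$ be the Malliavin derivative with respect to $W^Y$, and put $\Lambda_{t,s}=\int_t^s\lambda_v^2\ud v$. Starting from $F^0=0$, define
\begin{equation}\label{eq_rec}
\begin{aligned}
u^n_t&=\EE_t\Big[P_{\Lambda_{t,T}}g+\int_t^TP_{\Lambda_{t,s}}F^n_s\ud s\Big],\\
\psi^n_t&=\EE_t\int_t^T\cD_t\big(\thalf\lambda_s^2\cA u^n_s+F^n_s\big)\ud s,\qquad F^{n+1}=\cN(u^n,\psi^n).
\end{aligned}
\end{equation}
Each step solves a linear equation and involves no optimization over strategies.

\begin{theo}\label{thm_all}
In addition to Assumption~\ref{assump}, suppose that $\lambda$ is smooth with bounded derivatives of all orders. For each $n\ge0$ there are $\eps_n>0$ and $C_n$ with the following property. For $\eps\le\eps_n$ the pair $(u^n,\psi^n)$ is well defined, and for all $t\in[0,T]$ and $x>0$, almost surely,
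\begin{gather*}
\Big|V^\eps_t(x)-\min_z\{u^n_t(z)+xe^z\}\Big|\le C_n\eps^{(n+1)/2}\,xU'(x),\\
0\le V^\eps_t(x)-V^{\widehat\pi^n,\eps}_t(x)\le C_n\eps^{n+1}\,xU'(x).
\end{gather*}
Here $\widehat\pi^n$ is the strategy \eqref{eq_pihat} built from $(u^n,\psi^n)$.
\end{theo}

\begin{proof}
We use the classes $\cS_k$ and the rules of Lemma~\ref{lem_S}. Note that $F\in w\cS_k$ implies $F\preceq\eps^{k/2}$.

We first show by induction that $F^n\in w\cS_1$ for small $\eps$. This is trivial for $n=0$. Suppose it holds for $n$. By Lemma~\ref{lem_S}(iii), $\partial u^0\in w\cS_0$ and $u^n-u^0\in w\cS_1$. Both $\cA u^0_t=\EE_tP_{\Lambda_{t,T}}w$ and $-\partial u^0_t=\EE_tP_{\Lambda_{t,T}}(-g')$ are comparable to $w$. So $u^n$ satisfies the first three bounds of \eqref{eq_bounds} for small $\eps$. Parts (i) and (ii) of the lemma then give $\psi^n\in w\cS_1$ and $F^{n+1}\in w\cS_1$.

Next we show that
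\begin{equation}\label{eq_contr}
F^{n+1}-F^n\in w\cS_{n+1}.
\end{equation}
The case $n=0$ has just been proved. If $F^n-F^{n-1}\in w\cS_n$, the lemma gives $u^n-u^{n-1}\in w\cS_n$, and then $\psi^n-\psi^{n-1}\in w\cS_{n+1}$. Now
\[
F^{n+1}-F^n=-\Big(\rho\lambda+\frac{\rho'^2\,\partial(\psi^n+\psi^{n-1})}{2\cA u^n}\Big)\partial(\psi^n-\psi^{n-1})+\frac{\rho'^2(\partial\psi^{n-1})^2}{2\,\cA u^n\,\cA u^{n-1}}\,\cA(u^n-u^{n-1}).
\]
The first term is in $w\cS_{n+1}$ and the second in $w\cS_{n+2}$. This proves \eqref{eq_contr}.

Finally let $\widetilde u_t$ be the expression inside $\EE_t$ in the definition of $u^n_t$. Pathwise, $\partial_t\widetilde u_t=-\half\lambda_t^2\cA\widetilde u_t-F^n_t$ for almost every $t$, and $\widetilde u_T=g$. Integrating and conditioning gives
\[
u^n_t=g+\EE_t\int_t^T\big(\thalf\lambda_s^2\cA u^n_s+F^n_s\big)\ud s .
\]
By the Clark--Ocone formula, $\ud u^n=-(\half\lambda^2\cA u^n+F^n)\ud t+\psi^n\ud W^Y$. This is \eqref{eq_dual} with $r=F^{n+1}-F^n\preceq\eps^{(n+1)/2}$. Both claims follow from Proposition~\ref{prop_ver} and \eqref{eq_mom}.
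\end{proof}

This proof uses only that $\cK\in L^1\cap L^2$. Theorem~\ref{thm_all} therefore holds for every factor of the form \eqref{eq_Y} with such a kernel. This includes the Markovian Ornstein--Uhlenbeck factor, for which $\cK(t)=e^{-at}$.

\subsection{Comparison with the Markovian and long memory cases}

For power utility, the deterministic part of $\eps^{1-H}v^{(H)}_t$ is given by the same formula as the deterministic correction for $H>\half$ in \citet[Theorem 3.4]{FHlong}. Their random correction is $\phi_td_1$, whose leading part here is the Gaussian term in $\eps^{1-H}v^{(H)}_t$. So the long memory correction persists for $H<\half$, where it is smaller than $\sqrt\eps$.

This term also explains the mismatch with the Markovian constant noted in \citet[Section 3.5]{FH}. For $H<\half$ the kernel changes sign and $\int_0^\infty\cK=0$ (Lemma~\ref{lem_kernel}). Hence
\begin{equation}\label{eq_cov}
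\Db=\int_0^\infty\cK(s)\operatorname{Cov}\big(\lambda(\sY_0),G'(\sY_s)\big)\ud s .
\end{equation}
For $H=\half$, the first correction of \cite{FSZ} is $\sqrt\eps\,\rho\Db_M\tau d_2$. Here $\Db_M=-\half\av{\lambda\varphi'}$, and $\varphi$ solves the Poisson equation $\half\varphi''-ay\varphi'=2G$. Since $\varphi'(y)=-2\int_0^\infty e^{-as}\EE[G'(\sY_s)\,|\,\sY_0=y]\ud s$, we have
\[
\Db_M=\int_0^\infty e^{-as}\operatorname{Cov}\big(\lambda(\sY_0),G'(\sY_s)\big)\ud s+\frac{\av\lambda\av{\lambda\lambda'}}a .
\]
Now set $H=\half$ in \eqref{eq_cov} and in $v^{(H)}_t$. Then $\Phi_t=0$, and the second and third terms of \eqref{eq_main} add up to exactly $\sqrt\eps\,\rho\Db_M\tau d_2$. This is an identity between coefficients; we do not claim that our error bounds are uniform as $H\uparrow\half$.

\section{Conclusion}\label{sec_concl}

Under Assumption~\ref{assump}, the value of the Merton problem in a fast mean-reverting rough environment has explicit terms of orders $1$, $\sqrt\eps$, $\eps^{1-H}$ and $\eps$. The history of the factor enters at order $\eps^{1-H}$ when $\av{\lambda\lambda'}\neq0$. The cost of following Merton's rule enters at order $\eps$, and an explicit correction removes it. For smooth Sharpe ratios with bounded derivatives, the same verification argument reaches any order. We have not shown that the exponent $3/2-H$ is optimal. Unbounded Sharpe ratios and an additional slow factor are not covered.

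\appendix
\section{Technical Lemmas}\label{app}

We use the following standard facts from \citet[Chapter 1]{Nu}: the operator $\cD$ is closed and obeys the product and chain rules; $\cD_s\EE_tF=\mathbf 1_{s\le t}\,\EE_t\cD_sF$; and the Clark--Ocone formula $\mathrm d\,\EE_tF=\EE_t[\cD_tF]\ud W^Y_t$ holds for $F\in\mathbb D^{1,2}$. By \eqref{eq_Y}, $\cD_tY_s=\cK^\eps(s-t)$.

\begin{lem}\label{lem_kernel}
We have $|\cK(t)|\le C\min(t^{H-1/2},t^{H-3/2})$, and $\cK(t)\sim\cK_0(t)$ as $t\downarrow0$. In particular $\|\cK^\eps\|_{L^1}=\sqrt\eps\,\|\cK\|_{L^1}<\infty$. The function $A(t)=\int_0^t\cK$ is bounded, tends to $0$ at infinity, and satisfies
\[
\int_0^NA(t)\ud t=\frac{N^{H+1/2}}{a\Gamma(H+\frac32)}-\frac{A(N)}a .
\]
\end{lem}

\begin{proof}
The convolution $\int_0^t\cK_0(t-s)e^{-as}\ud s$ vanishes at $0$ and has derivative $\cK$. So it equals $A$, and $\cK=\cK_0-aA$. Integrating this relation gives the last formula. Since $0\le A(t)\le Ct^{H+1/2}$, it also gives the claims for $t\le1$. For $t\ge1$ write
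\[
\cK(t)=\cK_0(t)e^{-at}+a\int_0^t\big(\cK_0(t)-\cK_0(t-s)\big)e^{-as}\ud s .
\]
On $s\le t/2$ the difference is $O(st^{H-3/2})$, and the rest is exponentially small. Finally $aA=\cK_0-\cK\to0$.
\end{proof}

We measure dependence by coupling, as in \cite{Wu}. For a functional $F$ of $W^Y$, let $F^{[t]}$ be its value when the increments of $W^Y$ before $t$ are replaced by an independent copy. An $\eps$-dependent, $(\cG_s)$-adapted process $F$ has \emph{short memory} if $|F|\le C$ and, for all $p<\infty$,
\begin{equation}\label{eq_short}
\|F_s-F_s^{[t]}\|_p\le C_p\big(1+(s-t)/\eps\big)^{H-1},\qquad0\le t\le s\le T .
\end{equation}
Products of such processes have short memory. Since $\EE_tF_s^{[t]}=\EE F_s$, \eqref{eq_short} implies
\begin{equation}\label{eq_mix}
\|\EE_tF_s-\EE F_s\|_p\le C_p\big(1+(s-t)/\eps\big)^{H-1}.
\end{equation}
We say that $F$ has \emph{limit mean} $\overline F$ if $|\EE F_s-\overline F|\le C(1+(T-s)/\eps)^{H-1/2}$.

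\begin{lem}\label{lem_mem}\quad
\begin{enumerate}[(i)]
\item The relations \eqref{eq_dyn} hold.
\item The processes $\lambda^2$, $\lambda\vartheta/\sqrt\eps$, $\vartheta^2/\eps$ and $\lambda\zeta/\eps$ have short memory, with limit means $\lb^2$, $\Db$, $\Bb$ and $\Cb$.
\item If $\lambda^2$ is not constant, then $\Bb>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply the Clark--Ocone formula to $\int_0^TG(Y_s)\ud s$ and to $\int_0^T\lambda_s\vartheta_s\ud s$. For the second, note that $\lambda_s\vartheta_s=\EE_s\int_s^T\cK^\eps(v-s)\lambda(Y_s)G'(Y_v)\ud v$. The bounds follow from $\|\cK^\eps\|_{L^1}\le C\sqrt\eps$.

(ii) For $v\ge t$, the variable $Y_v-Y_v^{[t]}$ is centered Gaussian with variance
\begin{equation}\label{eq_var}
2\int_{(v-t)/\eps}^\infty\cK^2\le C\big(1+(v-t)/\eps\big)^{2H-2}.
\end{equation}
For $s\ge t$, $\EE_sF-(\EE_sF)^{[t]}$ is the conditional expectation of $F-F^{[t]}$ given $\cG_s$ and the copy. So conditioning does not increase the coupling distance. The functions $\lambda,\lambda',G'$ are bounded and Lipschitz. This proves short memory for $\lambda_s$, for $\vartheta/\sqrt\eps$, and for the first term of $\zeta/\eps$.

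In the second term of $\zeta$, replace $G''(Y_v)$ by $\EE_sG''(Y_v)$. This is a function of $\EE_sY_v$, obtained by convolving $G''$ with a Gaussian density of variance $\varsigma^2((v-s)/\eps)$, where $\varsigma^2(h)=\int_0^h\cK^2$. The function is bounded and has Lipschitz constant at most $C/\varsigma((v-s)/\eps)$. Near $0$ we have $|\cK(h)|/\varsigma(h)=O(h^{-1/2})$, so $\int_0^\infty|\cK|/\varsigma<\infty$. Hence the second term of $\zeta/\eps$ also has short memory.

By stationarity and scaling, $(Y_s,\vartheta_s/\sqrt\eps,\zeta_s/\eps)$ has the law of $(\sY_0,\vartheta_*,\zeta_*)$ with the integrals cut off at $N=(T-s)/\eps$. The cut-off changes $\vartheta_*$ and $\zeta_*$ by at most $C\int_{N/2}^\infty|\cK|\le C(1+N)^{H-1/2}$. This identifies the limit means.

(iii) We have $\int_0^TG(Y_s)\ud s=\phi_0+\int_0^T\vartheta_s\ud W_s^Y$, and $\|\phi_0\|_2\le C\eps^{1-H}$ by \eqref{eq_mix}. By (ii), the second moment of this integral, divided by $\eps T$, tends to $\Bb$.

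Let $\mathcal C$ be the correlation function of $\sY$, which is integrable because $\cK$ is. Let $g_k$ be the coefficients of $G$ in the orthonormal Hermite basis for the law of $\sY_0$. Computing the same second moment in this basis, dominated convergence gives $\Bb=\sum_{k\ge1}g_k^2\int_\RR\mathcal C^k$. Now $\int_\RR\mathcal C^k$ is a positive multiple of the $k$-fold convolution of the spectral density, evaluated at $0$. It vanishes for $k=1$ and is positive for $k\ge2$. A bounded non-constant $G$ is not affine, so $g_k\neq0$ for some $k\ge2$.
\end{proof}

\begin{lem}\label{lem_exp}
The integral in \eqref{eq_chi} converges in every $L^p$, $p<\infty$. The bound \eqref{eq_omega} holds, and for $t<T$,
\begin{align*}
\phi_t&=\eps^{1-H}\frac{\av{\lambda\lambda'}}a\Phi_t+\eps\chi_t+O_*\big(\eps^{3/2-H}\tau^{H-1/2}\big),\\
\eta_t&=\sqrt\eps\,\Db\tau+\eps^{1-H}\frac{\av\lambda\av{\lambda\lambda'}}{a\Gamma(H+\frac32)}\tau^{H+1/2}+O_*(\eps^{3/2-H}).
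\end{align*}
\end{lem}

\begin{proof}
Let $\widetilde G(y)=G(y)-\av{\lambda\lambda'}y$, so that $\av{\widetilde G}=\av{\widetilde G'}=0$. For $s\ge t$ we have $\EE_t\widetilde G(Y_s)=f(Z)$, where $Z=\EE_tY_s$ and $f$ is a Gaussian convolution of $\widetilde G$. The variable $Z$ is centered Gaussian, with variance $m^2\le C(1+(s-t)/\eps)^{2H-2}$ by \eqref{eq_var}. From $|f''|\le C$ and $\EE f'(Z)=\EE f(Z)=0$ we get $|f'(0)|\le Cm$ and $|f(0)|\le Cm^2$. Thus
\[
\|\EE_t\widetilde G(Y_s)\|_p\le C_p\big(1+(s-t)/\eps\big)^{2H-2},
\]
which is integrable in $s$ since $H<\half$.

Integrating \eqref{eq_SDE} gives $a\int_t^TY_s\ud s=\eps^{1-H}(W_T^{(H)}-W_t^{(H)})-\eps(Y_T-Y_t)$. Therefore
\[
\phi_t-\eps^{1-H}\frac{\av{\lambda\lambda'}}a\Phi_t-\eps\chi_t=-\eps\frac{\av{\lambda\lambda'}}a\EE_tY_T-\int_T^\infty\EE_t\widetilde G(Y_s)\ud s .
\]
The right side has $L^p$ norm at most $C_p\eps(1+\tau/\eps)^{2H-1}\le C_p\eps(\tau/\eps)^{H-1/2}$. This is the expansion of $\phi_t$.

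Integrating \eqref{eq_mix} in $s$ gives $\|\phi_t\|_p\le C_p\eps^{1-H}$ and $\|\eta_t-\EE\eta_t\|_p\le C_p\eps^{3/2-H}$. By \eqref{eq_var}, the covariance in \eqref{eq_cov} is $O((1+s)^{H-1})$. So, with $N=(T-s)/\eps$,
\[
\frac{\EE[\lambda_s\vartheta_s]}{\sqrt\eps}=\int_0^N\cK(v)\,\EE[\lambda(\sY_0)G'(\sY_v)]\ud v=\Db+\av\lambda\av{\lambda\lambda'}A(N)+O\big((1+N)^{H-1}\big).
\]
Integrating over $s\in[t,T]$ and using Lemma~\ref{lem_kernel} gives the expansion of $\eta_t$. Together with the bound on $\|\phi_t\|_p$, it implies \eqref{eq_omega}.
\end{proof}

\begin{lem}[Averaging]\label{lem_avg}
Let $z$ be an $(\cF_s)$-adapted process on $[t,T]$ with
\begin{equation}\label{eq_class}
\ud z_s=\big[-\thalf\lambda_s^2+G(Y_s)m(s,z_s)+e^0_s\big]\ud s-(\lambda_s+e^1_s)\ud W_s+e^2_s\ud W^\perp_s ,
\end{equation}
where $|e^i|\le C\sqrt\eps$, and $m$ is deterministic and bounded together with all its $z$-derivatives. Let $F$ have short memory and limit mean $\overline F$. Let $f(s,z)$ be deterministic and continuous, with $f\preceq1$. Then
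\[
\EE_t\int_t^TF_sf(s,z_s)\ud s=\overline F\,\cJ[f](t,z_t)+w(z_t)\,O_*(\eps^{1/2-H}).
\]
\end{lem}

\begin{proof}
Fix $s>t$. Put $s_0=s$ and $s_j=\max(t,s-2^j\eps)$ for $j\ge1$, and let $J$ be the first index with $s_J=t$. Then
\[
f(s,z_s)=f(s,z_t)+\sum_{j<J}\big(f(s,z_{s_j})-f(s,z_{s_{j+1}})\big).
\]
The $j$-th difference is $\cF_{s_j}$-measurable. Condition on $\cF_{s_j}$, and use the Cauchy--Schwarz inequality and \eqref{eq_mom}. This gives
\[
\big|\EE_t[(F_s-\EE F_s)f(s,z_s)]\big|\le Cw(z_t)\Big(|\EE_tF_s-\EE F_s|+\sum_{j<J}\sqrt{2^j\eps}\,\big(\EE_t|\EE_{s_j}F_s-\EE F_s|^2\big)^{1/2}\Big).
\]
The bracket does not depend on the process $z$. By \eqref{eq_mix}, for $p\ge2$ the sum has $L^p$ norm at most $C_p\sqrt\eps\sum_j2^{j(H-1/2)}\le C_p\sqrt\eps$. The first term in the bracket integrates over $s$ to $O_*(\eps^{1-H})$. Moreover $\int_t^T|\EE F_s-\overline F|\ud s\le C\eps^{1/2-H}$. Hence
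\begin{equation}\label{eq_avg}
\EE_t\int_t^T(F_s-\overline F)f(s,z_s)\ud s=w(z_t)\,O_*(\eps^{1/2-H}).
\end{equation}

Next, $\widetilde f=\cJ[f]$ satisfies $\widetilde f\preceq1$, $\partial_s\widetilde f+\half\lb^2\cA\widetilde f=-f$ and $\widetilde f(T,\cdot)=0$. By It\^o's formula,
\[
\EE_t\int_t^Tf(s,z_s)\ud s=\widetilde f(t,z_t)+\EE_t\int_t^TG(Y_s)\,(\cA\widetilde f+m\,\partial\widetilde f)(s,z_s)\ud s+w(z_t)\,O(\sqrt\eps).
\]
The process $G(Y)$ has short memory and mean zero. So \eqref{eq_avg} applies to the middle term, and the lemma follows.
\end{proof}

For the last lemma, $\lambda$ is smooth with bounded derivatives of all orders. Let $\cS_k$ be the class of measurable fields $F_t(z)$, indexed by small $\eps$, with the following properties. They are functionals of $W^Y$, not necessarily adapted, and are smooth in $z$. Each $\partial^jF_t(z)$ has Malliavin derivatives of all orders. For all $j,n\ge0$ there is a deterministic $h_{j,n}\in L^1\cap L^2(\RR^n)$ such that, almost everywhere,
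\begin{equation}\label{eq_S}
|\cD_{t_1}\cdots\cD_{t_n}\partial^jF_t(z)|\le h_{j,n}(t-t_1,\dots,t-t_n),\qquad\|h_{j,n}\|_{L^1}\le C_{j,n}\,\eps^{(k+n)/2}.
\end{equation}
For $n=0$ this means $|\partial^jF|\le C_j\eps^{k/2}$. The $L^2$ norms need not be uniform in $\eps$; they only ensure differentiability. By \eqref{eq_w}, $F\in w\cS_k$ if and only if \eqref{eq_S} holds with an extra factor $w(z)$ on the right.

\begin{lem}\label{lem_S}\quad
\begin{enumerate}[(i)]
\item $\lambda(Y)\in\cS_0$ and $g'\in w\cS_0$. Moreover $\cS_k\cS_l\subset\cS_{k+l}$ and $\partial(w\cS_k)\subset w\cS_k$. If $F\in\cS_0$ and $F\ge c$, then $1/F\in\cS_0$.
\item If $F\in w\cS_k$, then $\EE_t\int_t^T\cD_tF_s\ud s\in w\cS_{k+1}$.
\item If $F\in w\cS_k$, then $\EE_t\int_t^TP_{\Lambda_{t,s}}F_s\ud s\in w\cS_k$. Also $\EE_tP_{\Lambda_{t,T}}g'\in w\cS_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\cD$ is closed and the dominating functions are in $L^2$, it commutes with the time integrals below. Both $\cD$ and $\EE_t$ commute with integration in $z$, hence with $\partial$, and the resulting fields have versions that are smooth in $z$. Applying $\EE_t$ preserves \eqref{eq_S}, because its right side is deterministic. It remains to find dominating functions.

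(i) We have $\cD_{t_1}\cdots\cD_{t_n}\lambda(Y_t)=\lambda^{(n)}(Y_t)\prod_i\cK^\eps(t-t_i)$ and $\|\cK^\eps\|_{L^1}\le C\sqrt\eps$. The claims on $g'$ and $\partial$ follow from \eqref{eq_w}. For products and reciprocals, the Leibniz and chain rules give finite sums in which the variables $t_1,\dots,t_n$ are divided among the factors. Each term is dominated by a tensor product, and the $L^1$ norms multiply.

(ii) Substitute $s=t+v$. The derivative of order $(j,n)$ is dominated by $w(z)\widetilde h(t-t_1,\dots,t-t_n)$, where
\[
\widetilde h(y_1,\dots,y_n)=\int_0^Th_{j,n+1}(v+y_1,\dots,v+y_n,v)\ud v .
\]
By Fubini's theorem, $\|\widetilde h\|_{L^1}\le\|h_{j,n+1}\|_{L^1}\le C\eps^{(k+1+n)/2}$. Also $\|\widetilde h\|_{L^2}\le\sqrt T\,\|h_{j,n+1}\|_{L^2}$.

(iii) Replacing $F_t$ by $F_{t+v}$ translates the dominating functions and leaves their norms unchanged. Integrating such translates for $\lambda^2(Y)$ shows that $\Lambda_{t,T}$ and $\Lambda=\Lambda_{t,t+v}$, as processes in $t$, belong to $\cS_0$, uniformly in $v$.

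We have the chain rule
\[
\cD(P_\Lambda F)=P_\Lambda\cD F+\thalf(P_\Lambda\cA F)\,\cD\Lambda .
\]
To justify it, replace $\Lambda$ by $\Lambda+\theta$ with $\theta>0$, so that $P$ has a smooth Gaussian kernel. Differentiate under the integral, move $\cA$ onto $F$ by integration by parts, and let $\theta\downarrow0$ using that $\cD$ is closed.

Iterating, $\cD_{t_1}\cdots\cD_{t_n}\partial^jP_\Lambda F_{t+v}$ is a finite sum of terms
\[
2^{-l}\,P_\Lambda\big(\cA^l\partial^j\cD_{I_0}F_{t+v}\big)\prod_{i=1}^l\cD_{I_i}\Lambda .
\]
Here $I_0,\dots,I_l$ partition $\{t_1,\dots,t_n\}$, only $I_0$ may be empty, and $\cD_I$ is the iterated derivative at the times in $I$. Since $P_\Lambda w\le Cw$, each term is dominated by $w(z)$ times a tensor product whose $L^1$ norm is at most $C\eps^{(k+n)/2}$, uniformly in $v$. Integrating over $v\in[0,T]$ proves the first claim. The second is the same computation with $F=g'$ and $\Lambda=\Lambda_{t,T}$.
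\end{proof}

\end{document}
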